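\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wx}{\tilde{x}}
\newcommand{\wv}{\tilde{v}}
\newcommand{\wX}{\widetilde{X}}
\newcommand{\wV}{\widetilde{V}}
\newcommand{\rd}{\,\mathrm{d}}

\title{A Short Convergence Proof for\\ Random Coordinate Underdamped Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Coordinate Underdamped Langevin Monte Carlo (RC-ULMC) is a sampling method that evaluates one partial derivative of the log-density per iteration. Ding, Li, Lu and Wright bounded its Wasserstein error for strongly log-concave targets. We prove their theorem in about a page, from two scalar linear ODEs and the polarization identity. The proof also gives smaller constants and removes the condition number from the restriction on the stepsize. A Gaussian example shows that the new restriction is sharp up to a constant factor.
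\end{abstract}

\section{Introduction}

Underdamped Langevin Monte Carlo (ULMC) draws approximate samples from a density proportional to $e^{-f(x)}$ on $\RR^d$ by simulating a damped, noisy particle in the potential $f$. Given a parameter $\gamma>0$, the target for the position $x$ and velocity $v$ of the particle is
\begin{equation}\label{eqn:p}
p(x,v)\propto\exp\left(-f(x)-\frac{|v|^2}{2\gamma}\right).
\end{equation}
One step of ULMC needs all $d$ partial derivatives of $f$. The RC-ULMC method of \citet{DLLW} needs only one: it picks coordinate $i$ with probability $\phi_i$ and advances that coordinate for time $h/\phi_i$.

The main theorem of that paper \citep[Theorem~6.2]{DLLW} concerns a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient and directional condition numbers $\kappa_i$. It states that if
\begin{equation}\label{eqn:oldcond}
\gamma\le\frac1L,\qquad h\le\frac{\gamma\mu\min_i\phi_i}{240},
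\end{equation}
then the $2$-Wasserstein distance $W_m$ between the law of the $m$-th iterate and $p$ satisfies
\begin{equation}\label{eqn:oldbound}
W_m\le4\exp\left(-\frac{\mu\gamma mh}{8}\right)W_0+40\gamma^{1/2}h\sqrt{\sum_{i=1}^d\frac{\kappa_i^2}{\phi_i^2}}\,.
\end{equation}
The original proof couples the algorithm to a stationary process and expands one step in powers of the stepsize. The leading term is treated by an eigenvalue computation, and the remainders are estimated one at a time. This takes a proposition and four lemmas, spread over two appendices.

No expansion is needed. In the variables $x+v/2$ and $v/2$, the difference of the two coupled processes solves two scalar ODEs that share a forcing term and are otherwise decoupled. Each is estimated in one line, whatever the forcing. After we average over the coordinate, the polarization identity turns the sum of these two estimates into the required recursion. We obtain the following.
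\begin{itemize}
\item[1.] The bound \eqref{eqn:oldbound} holds with the constants $3$ and $4$ in place of $4$ and $40$, for all $\gamma\le1/L$ and $h\le\frac12\min_i\phi_i$; see Theorem~\ref{thm:main}. The only result on Langevin dynamics that we quote is the textbook invariance of the Gibbs measure, in one space dimension.
\item[2.] The part of the iteration count that is due to the stepsize restriction becomes linear in the condition number instead of quadratic; see Corollary~\ref{cor:cost}.
\item[3.] The constant $\frac12$ in the stepsize restriction cannot be raised to $8$; see Proposition~\ref{prop:tight}.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:ulmc} and~\ref{sec:alg} recall ULMC and RC-ULMC. The results are stated in Section~\ref{sec:results}. Appendices~\ref{app:stat} and~\ref{app:main} contain the whole proof of the main theorem, and Appendix~\ref{app:tight} treats the Gaussian example.

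\section{Related works}\label{sec:related}

The Wasserstein analysis of ULMC by synchronous coupling is due to \citet{CCBJ}, who measured distances with the quadratic form $|x|^2+|x+v|^2$. \citet{DRD} sharpened their bound. \citet{SZ}, \citet{LPW} and \citet{KGPD} proved that the ULMC chain itself contracts, for stepsizes that do not shrink with the condition number; the bias is then bounded separately. These contraction proofs reduce a matrix inequality to scalar problems along the eigenvectors of an averaged Hessian. An update of a single coordinate does not respect those eigenvectors, so they do not directly cover RC-ULMC.

Random coordinate updates come from optimization \citep{Nes}. For overdamped Langevin dynamics they were analyzed by \citet{DLLW2}, and extended to blocks and subspaces by \citet{BHH} and \citet{MY}. For RC-ULMC we know of no proof of \eqref{eqn:oldbound} other than the original one.

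Several ingredients of our proof are borrowed. The coupling, the use of stationarity to bound the variation of the force (Lemma~\ref{lem:stat}), and the averaging over coordinates are those of \citet{DLLW}. Our distance is, up to a constant factor, that of \citet{CCBJ}. We write it in variables that diagonalize the force-free dynamics, a device used by \citet{DRD}; a similar shifted iterate appears in the analysis of the heavy-ball method by \citet{GFJ}. Inequality \eqref{eqn:polar} below is a three-point inequality of a kind familiar in convex optimization; see \citet{CV}. Our contribution is the one-step estimate in Appendix~\ref{app:step}, which combines these ingredients so that contraction and discretization error are handled together.

\section{Notations and assumptions}\label{sec:notation}

We keep the hypotheses and notation of \citet{DLLW}.

\begin{assum}\label{assum}
The function $f:\RR^d\to\RR$ is twice differentiable, and there are constants $0<\mu\le L$ such that $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$.
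\end{assum}

For twice differentiable $f$, these bounds are equivalent to $\mu$-strong convexity of $f$ and $L$-Lipschitz continuity of $\nabla f$. Let $\boldsymbol e_i$ be the $i$-th unit vector, and let $L_i$ be any constant with
\begin{equation}\label{eqn:Li}
|\partial_if(x+t\boldsymbol e_i)-\partial_if(x)|\le L_i|t|\qquad\text{for all }x\in\RR^d,\ t\in\RR.
\end{equation}
The condition numbers are $\kappa=L/\mu\ge1$ and $\kappa_i=L_i/\mu\ge1$. We write $|\cdot|$ for the Euclidean norm. The $2$-Wasserstein distance between two distributions is the infimum of $(\EE|Z-Z'|^2)^{1/2}$ over all couplings $(Z,Z')$ of them.

\section{Classical ULMC}\label{sec:ulmc}

ULMC is obtained from the SDE
\begin{equation}\label{eqn:sde}
\rd X=V\rd t,\qquad \rd V=-2V\rd t-\gamma\nabla f(X)\rd t+\sqrt{4\gamma}\rd B
\end{equation}
by holding $\nabla f$ fixed during each step and solving the resulting linear equation exactly. We need one classical fact about \eqref{eqn:sde}, and only for $d=1$.

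\begin{theorem}[{\citealp[Proposition~6.1]{Pav}}]\label{thm:gibbs}
Under Assumption~\ref{assum}, the distribution \eqref{eqn:p} is invariant for \eqref{eqn:sde}.\footnote{The reference treats smooth confining potentials. To pass to Assumption~\ref{assum}, convolve $f$ with a symmetric mollifier. Since $\nabla f$ is Lipschitz, the mollified potentials and their gradients converge uniformly. Hence the Gibbs measures converge in total variation and, by Gr\"onwall's inequality, the solutions converge uniformly in the starting point. Invariance passes to the limit.}
\end{theorem}

\section{Random Coordinate Underdamped Langevin Monte Carlo}\label{sec:alg}

Fix $h>0$ and probabilities $\phi_1,\dots,\phi_d>0$ with sum $1$, and set
\[
h_i=\frac{h}{\phi_i},\qquad \phi_{\min}=\min_i\phi_i,\qquad S=\sqrt{\sum_{i=1}^d\frac{\kappa_i^2}{\phi_i^2}}\,.
\]
Let $B$ be a scalar Brownian motion. The \emph{exact dynamics in direction $i$} keeps all other positions and velocities constant and solves
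\begin{equation}\label{eqn:exact}
\rd\wX_i=\wV_i\rd t,\qquad \rd\wV_i=-2\wV_i\rd t-\gamma\,\partial_if(\wX(t))\rd t+\sqrt{4\gamma}\rd B.
\end{equation}
The \emph{frozen dynamics in direction $i$} is the same, except that the force is evaluated at the starting point:
\begin{equation}\label{eqn:frozen}
\rd X_i=V_i\rd t,\qquad \rd V_i=-2V_i\rd t-\gamma\,\partial_if(X(0))\rd t+\sqrt{4\gamma}\rd B.
\end{equation}
Both have Lipschitz drift, and thus unique strong solutions. RC-ULMC runs the frozen dynamics in a random direction; see Algorithm~\ref{alg}.

\begin{algorithm}[htb]
\caption{\textbf{RC-ULMC} \citep{DLLW}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $h$, $\gamma$, $(\phi_i)$, an initial distribution $q_0$, and a number of steps $M$.
\State Draw $(x^0,v^0)$ from $q_0$.
\For{$m=0,\dots,M-1$}
\State 1. Draw an index $r^m$ with $\mathbb P(r^m=i)=\phi_i$, independently of the past.
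\State 2. From $(x^m,v^m)$, run \eqref{eqn:frozen} in direction $r^m$ for time $h_{r^m}$, with a fresh Brownian motion.
\State 3. Let $(x^{m+1},v^{m+1})$ be the endpoint.
\EndFor
\State \textbf{Output:} $(x^M,v^M)$.
\end{algorithmic}
\end{algorithm}

With $s=(1-e^{-2h_i})/2$, the solution of \eqref{eqn:frozen} started at $(x,v)$ ends at
\begin{equation}\label{eqn:explicit}
\begin{aligned}
X_i(h_i)&=x_i+sv_i-\frac\gamma2(h_i-s)\,\partial_if(x)+\sqrt\gamma\int_0^{h_i}\bigl(1-e^{-2(h_i-t)}\bigr)\rd B_t,\\
V_i(h_i)&=(1-2s)v_i-\gamma s\,\partial_if(x)+\sqrt{4\gamma}\int_0^{h_i}e^{-2(h_i-t)}\rd B_t.
\end{aligned}
\end{equation}
This is the Gaussian update by which \citet{DLLW} define the method. The convergence proof does not use these formulas.

\section{Main results}\label{sec:results}

Section~\ref{sec:sde} records what we need about the exact dynamics. Section~\ref{sec:conv} states the convergence theorem and the resulting cost, and Section~\ref{sec:tight} examines the stepsize restriction. Throughout, $W_m$ is the $2$-Wasserstein distance between the law of $(x^m,v^m)$ and $p$.

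\subsection{Stationarity of the SDE}\label{sec:sde}

\begin{lemma}\label{lem:stat}
Let Assumption~\ref{assum} hold and fix $i$. Start \eqref{eqn:exact} from a point with law $p$, independent of $B$. Then, for every $t\ge0$, the pair $(\wX(t),\wV(t))$ has law $p$ and
\begin{equation}\label{eqn:force}
\EE\bigl|\partial_if(\wX(t))-\partial_if(\wX(0))\bigr|^2\le\gamma L_i^2t^2.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:stat}. \citet[Theorem~6.1]{DLLW} also study the ergodicity of the exact dynamics in total variation. That is a separate result, which we neither use nor reprove.

\subsection{Convergence of RC-ULMC}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum} hold, and let
\begin{equation}\label{eqn:cond}
\gamma\le\frac1L,\qquad h\le\frac{\phi_{\min}}2.
\end{equation}
Then, for every initial distribution and every $m\ge0$,
\begin{equation}\label{eqn:bound}
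W_m\le3\exp\left(-\frac{\mu\gamma mh}{8}\right)W_0+4\gamma^{1/2}h\sqrt{\sum_{i=1}^d\frac{\kappa_i^2}{\phi_i^2}}\,.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\gamma\mu\le1$, condition \eqref{eqn:oldcond} implies \eqref{eqn:cond}, and clearly \eqref{eqn:bound} implies \eqref{eqn:oldbound}. Theorem~\ref{thm:main} therefore contains \citet[Theorem~6.2]{DLLW}.

The factor $\gamma\mu$ in \eqref{eqn:oldcond} is a by-product of the original expansion. There, the second-order remainders are bounded by a multiple of $h^2/\phi_{\min}$ times the squared distance, and this must be smaller than the contraction, which has order $\gamma\mu h$. In our proof the corresponding term is a multiple of the squared difference of the gradients, and the polarization identity cancels it.

\begin{cor}\label{cor:cost}
Let Assumption~\ref{assum} hold and let $\epsilon>0$. Take $\gamma=1/L$ and $h=\min\{\phi_{\min}/2,\ \epsilon L^{1/2}/(8S)\}$. Then $W_M\le\epsilon$ whenever
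\begin{equation}\label{eqn:M}
M\ge\max\left\{\frac{16\kappa}{\phi_{\min}},\ \frac{64\kappa^{1/2}S}{\mu^{1/2}\epsilon}\right\}\log\frac{6W_0}{\epsilon}.
\end{equation}
The smallest value of $S$ is $\bigl(\sum_i\kappa_i^{2/3}\bigr)^{3/2}$, attained at $\phi_i\propto L_i^{2/3}$.
\end{cor}

\begin{proof}
Condition \eqref{eqn:M} says that $M\ge(8\kappa/h)\log(6W_0/\epsilon)$, so each term in \eqref{eqn:bound} is at most $\epsilon/2$. By H\"older's inequality, $\sum_i\kappa_i^{2/3}=\sum_i(\kappa_i/\phi_i)^{2/3}\phi_i^{2/3}\le S^{2/3}$, with equality when $\phi_i\propto\kappa_i^{2/3}$.
\end{proof}

The second entry of the maximum and the optimal $\phi_i$ are those of \citet[Corollary~6.1]{DLLW}. Since $S\ge1/\phi_{\min}$, that entry is the larger one whenever $\epsilon\le4L^{-1/2}$. The first entry comes from the stepsize restriction; under \eqref{eqn:oldcond} it would be $1920\kappa^2/\phi_{\min}$.

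\subsection{Tightness of the stepsize restriction}\label{sec:tight}

\begin{proposition}\label{prop:tight}
Let $f(x)=|x|^2/2$, $\gamma=1$ and $h\ge8\phi_{\min}$. Then there is an initial distribution with $W_0<\infty$ for which $W_m\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:tight}.

\begin{thebibliography}{99}

\bibitem[Burns et~al.(2024)]{BHH}
M.~X. Burns, Q.~Hou, and M.~C. Huang (2024).
Provable accuracy bounds for hybrid dynamical optimization and sampling.
arXiv:2410.06397.

\bibitem[Cheng et~al.(2018)]{CCBJ}
X.~Cheng, N.~S. Chatterji, P.~L. Bartlett, and M.~I. Jordan (2018).
Underdamped Langevin MCMC: A non-asymptotic analysis.
In \emph{Conference on Learning Theory}, PMLR 75.

\bibitem[Clason and Valkonen(2020)]{CV}
C.~Clason and T.~Valkonen (2020).
\emph{Introduction to Nonsmooth Analysis and Optimization}.
arXiv:2001.00216.

\bibitem[Dalalyan and Riou-Durand(2020)]{DRD}
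A.~S. Dalalyan and L.~Riou-Durand (2020).
On sampling from a log-concave density using kinetic Langevin diffusions.
\emph{Bernoulli}, 26(3). arXiv:1807.09382.

\bibitem[Ding et~al.(2021a)]{DLLW}
Z.~Ding, Q.~Li, J.~Lu, and S.~J. Wright (2021a).
Random coordinate underdamped Langevin Monte Carlo.
In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 130:2701--2709.
Statement numbers refer to arXiv:2010.11366.

\bibitem[Ding et~al.(2021b)]{DLLW2}
Z.~Ding, Q.~Li, J.~Lu, and S.~J. Wright (2021b).
Random coordinate Langevin Monte Carlo.
In \emph{Conference on Learning Theory}, PMLR 134:1683--1710.

\bibitem[Ghadimi et~al.(2015)]{GFJ}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson (2015).
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}.

\bibitem[Kim et~al.(2025)]{KGPD}
K.~Kim, S.~Gruffaz, J.~W. Park, and A.~O. Durmus (2025).
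Analysis of kinetic Langevin Monte Carlo under the stochastic exponential Euler discretization from underdamped all the way to overdamped.
arXiv:2510.03949.

\bibitem[Leimkuhler et~al.(2024)]{LPW}
B.~Leimkuhler, D.~Paulin, and P.~A. Whalley (2024).
Contraction and convergence rates for discretized kinetic Langevin dynamics.
\emph{SIAM Journal on Numerical Analysis}, 62(3). arXiv:2302.10684.

\bibitem[Maunu and Yao(2024)]{MY}
T.~Maunu and J.~Yao (2024).
Subspace Langevin Monte Carlo.
arXiv:2412.13928.

\bibitem[Nesterov(2012)]{Nes}
Y.~Nesterov (2012).
Efficiency of coordinate descent methods on huge-scale optimization problems.
\emph{SIAM Journal on Optimization}, 22(2):341--362.

\bibitem[Pavliotis(2014)]{Pav}
G.~A. Pavliotis (2014).
\emph{Stochastic Processes and Applications: Diffusion Processes, the Fokker--Planck and Langevin Equations}.
Springer.

\bibitem[Sanz-Serna and Zygalakis(2021)]{SZ}
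J.~M. Sanz-Serna and K.~C. Zygalakis (2021).
Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations.
\emph{Journal of Machine Learning Research}, 22. arXiv:2104.12384.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

Condition on the positions and velocities with index $j\ne i$, which do not move. Then \eqref{eqn:exact} is the one-dimensional case of \eqref{eqn:sde} for the restriction of $f$ to a line, and the conditional law of $(\wX_i(0),\wV_i(0))$ is the corresponding distribution \eqref{eqn:p}. By Theorem~\ref{thm:gibbs} this conditional law is preserved, so $(\wX(t),\wV(t))\sim p$ for all $t$. In particular $\EE\wV_i(t)^2=\gamma$. By \eqref{eqn:Li} and the Cauchy--Schwarz inequality, the left side of \eqref{eqn:force} is at most $L_i^2\,\EE\bigl(\int_0^t\wV_i(\tau)\rd\tau\bigr)^2\le\gamma L_i^2t^2$. \qed

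\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume $W_0<\infty$. Put $\lambda=\gamma\mu$. By \eqref{eqn:cond}, $\lambda\le1$ and every $h_i\le\frac12$.

Couple $(x^0,v^0)$ in any way with a point $(\wx^0,\wv^0)\sim p$. Define $(\wx^m,\wv^m)$ as in Algorithm~\ref{alg}, with the same indices and Brownian motions, but using \eqref{eqn:exact} in place of \eqref{eqn:frozen}. By Lemma~\ref{lem:stat}, $(\wx^m,\wv^m)\sim p$ for all $m$. Set
\[
w^m=\tfrac12(\wv^m-v^m),\qquad u^m=\wx^m-x^m+w^m,\qquad D_m=|u^m|^2+|w^m|^2.
\]

\begin{proposition}\label{prop:step}
For all $m\ge0$, we have $\EE D_{m+1}\le\bigl(1-\frac{\lambda h}4\bigr)\EE D_m+\frac12\lambda\gamma h^3S^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Iterating the proposition gives $\EE D_m\le e^{-\lambda hm/4}\,\EE D_0+2\gamma h^2S^2$. For any vectors $a$ and $b$,
\[
\tfrac16\bigl(|a|^2+|b|^2\bigr)\le|a+b/2|^2+|b/2|^2\le\tfrac32\bigl(|a|^2+|b|^2\bigr).
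\]
Apply this to $a=\wx-x$ and $b=\wv-v$ at steps $m$ and $0$, and take the infimum over the initial coupling. The result is $W_m^2\le9e^{-\lambda hm/4}W_0^2+12\gamma h^2S^2$, which implies \eqref{eqn:bound}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

Fix $m$ and drop it from the superscripts. By induction we may assume $\EE D_m<\infty$. Write $a=\wx-x=u-w$ and $g=\gamma\bigl(\nabla f(\wx)-\nabla f(x)\bigr)$.

\medskip\noindent\textbf{First step:} \emph{polarization.}
We have $g=Ha$, where $H=\gamma\int_0^1\nabla^2f(x+\tau a)\rd\tau$ is symmetric and $\lambda I\preceq H\preceq I$. Since $w=u-a$ and $H\succeq H^2$,
\begin{equation}\label{eqn:polar}
2\langle u,g\rangle=\langle u,Hu\rangle+\langle a,Ha\rangle-\langle w,Hw\rangle\ge\lambda|u|^2+|g|^2-|w|^2.
\end{equation}

\medskip\noindent\textbf{Second step:} \emph{one coordinate.}
Suppose the step is taken in direction $i$. Only the $i$-th entries of $u$ and $w$ move. Denote them by $u_i(t)$ and $w_i(t)$, and keep $u_i$ and $w_i$ for their initial values. When \eqref{eqn:frozen} is subtracted from \eqref{eqn:exact}, the noise cancels and leaves
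\[
\dot u_i(t)=-\tfrac12F(t),\qquad \dot w_i(t)=-2w_i(t)-\tfrac12F(t),
\]
where $F(t)=g_i+\delta_i(t)$ and $\delta_i(t)=\gamma\bigl(\partial_if(\wX(t))-\partial_if(\wx)\bigr)$.

By the Cauchy--Schwarz inequality and $h_i\le\frac12$, the first equation gives
\[
u_i(h_i)^2=\Bigl(u_i-\frac12\int_0^{h_i}F\rd t\Bigr)^2\le u_i^2-u_i\int_0^{h_i}F\rd t+\frac18\int_0^{h_i}F^2\rd t.
\]
The second gives $\frac{\mathrm d}{\mathrm dt}w_i(t)^2=-4w_i(t)^2-w_i(t)F\le-2w_i(t)^2+\frac18F^2$. Since $e^{-2h_i}\le(1+2h_i)^{-1}\le1-h_i$, it follows that
\[
w_i(h_i)^2\le(1-h_i)\,w_i^2+\frac18\int_0^{h_i}F^2\rd t.
\]
Add the two estimates, and use $\frac14F^2\le\frac12g_i^2+\frac12\delta_i^2$ and $-u_i\delta_i\le\frac\lambda4u_i^2+\frac1\lambda\delta_i^2$. As $\lambda\le1$, on the event $r^m=i$ we get
\begin{equation}\label{eqn:one}
D_{m+1}-D_m\le h_i\Bigl(-u_ig_i+\frac12g_i^2-w_i^2+\frac\lambda4u_i^2\Bigr)+\frac3{2\lambda}\int_0^{h_i}\delta_i(t)^2\rd t.
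\end{equation}

\medskip\noindent\textbf{Third step:} \emph{averaging over the coordinate.}
The index $r^m$ is independent of the current points and of the Brownian motion. We may therefore multiply the right side of \eqref{eqn:one} by $\phi_i$, sum over $i$, and take expectations to bound $\EE D_{m+1}-\EE D_m$. By $\phi_ih_i=h$ and \eqref{eqn:polar}, the first terms sum to
\[
h\Bigl(-\langle u,g\rangle+\frac12|g|^2-|w|^2+\frac\lambda4|u|^2\Bigr)\le-h\Bigl(\frac\lambda4|u|^2+\frac12|w|^2\Bigr)\le-\frac{\lambda h}4D_m.
\]
By \eqref{eqn:force}, $\EE\,\delta_i(t)^2\le\gamma^3L_i^2t^2=\gamma\lambda^2\kappa_i^2t^2$. So the second terms contribute at most
\[
\frac3{2\lambda}\sum_{i=1}^d\phi_i\,\frac{\gamma\lambda^2\kappa_i^2h_i^3}3=\frac12\lambda\gamma h^3S^2.
\]
This proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Choose $i$ with $\phi_i=\phi_{\min}$, so that $h_i\ge8$, and condition on the sequence of indices. By \eqref{eqn:explicit}, each update of coordinate $i$ multiplies the mean of $(x_i,v_i)$ by
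\[
A=\begin{pmatrix}1-\frac12(h_i-s)&s\\-s&1-2s\end{pmatrix},\qquad 0<s<\tfrac12,
\]
and the other updates leave this pair unchanged. We have $\operatorname{tr}A=2-\frac12h_i-\frac32s<-2$ and $\det A<s^2<1$. Hence $A$ has a real eigenvalue $\rho<-1$, with a unit eigenvector $z$.

Let $q_0$ be the translate of $p$ by $z$ in the $(x_i,v_i)$ plane. The number $n$ of updates of coordinate $i$ in the first $m$ steps is binomial with parameters $m$ and $\phi_i$. By Jensen's inequality,
\[
\EE\bigl[(x_i^m)^2+(v_i^m)^2\bigr]\ge\EE\rho^{2n}=\bigl(1+\phi_i(\rho^2-1)\bigr)^m\longrightarrow\infty.
\]
Since $p$ has a finite second moment, $W_m\to\infty$. \qed

\end{document}
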